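# Connected Subspace Clustering on Thick Grids: Provable Connectivity Repair for Smooth Data, and Hardness without Holes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connected subspace clustering partitions a graph, whose $n$ vertices carry data points, into $k$ connected regions that are well approximated by $m'$-dimensional affine subspaces. On grid graphs with holes it is NP-hard to approximate within $n^{1/2-\varepsilon}$, and in practice it is solved by heuristically repairing an unconstrained clustering. We show that connectivity can be repaired with a guarantee if the grid is *thick*, that is, a union of aligned blocks whose sides are at least a large constant times $k^4/\varepsilon$. The number of holes is arbitrary.

Let $\Pi$ be the difference between the connected and the unconstrained optimum. Let the *roughness* $R$ be the sum, over all faces of the grid, of the squared deviations of the data on the face from their mean. For $m'=0$ (connected $k$-means) and fixed $k$ and $\varepsilon$, we compute in polynomial time exactly $k$ disjoint connected clusters of cost at most $(1+\varepsilon)\mathrm{OPT}+(k/\varepsilon)^{O(1)}(\Pi+R)$. This gives ratio $k^{O(1)}$ whenever $R=O(\mathrm{OPT})$. For fixed $m'\ge1$, the bound holds after adding $\varepsilon$ times the total variance. Unless P = NP, neither thickness, nor the roughness term, nor the variance term can be dropped. In particular, connected 3-means of real numbers is NP-hard to approximate within $n^{1/2-\varepsilon}$ on complete square grids.

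## 1 Introduction

Clusters of spatial measurements are often useful only if they form contiguous regions. *Connected clustering* expresses this requirement by a graph in which every cluster has to induce a connected subgraph [11]. For sum objectives the constraint is severe: connected $k$-median and $k$-means are NP-hard to approximate within $n^{1-\varepsilon}$, even for $k=2$ [9].

Hillebrand et al. [14] combine connectivity with subspace clustering in order to divide the ocean into regions for principal component analysis. Their graph is a grid with holes. They prove $n^{1/2-\varepsilon}$ hardness on such graphs, by a reduction in which the number of clusters and the dimension grow with the input. They then give a Lloyd-style heuristic that restores connectivity by merging fragments into their neighbors, and they observe that it relies on nearby locations having related data.

This leaves two questions. Does the hardness come only from the holes? And can spatial coherence of the data be turned into a guarantee? We answer no to the first question and, for thick grids, yes to the second.

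Merging alone cannot provide such a guarantee. Take a square grid with three vertical stripes of values $1,-1,1$ and relative widths $1:2:1$, and let $k=2$. Merging absorbs an outer stripe at cost $\Theta(n)$, whereas joining the outer stripes along the top row costs $O(\sqrt n)$. A good repair has to build such connections. The difficulty is that connections of different clusters cross.

### 1.1 Our Contributions

*(i)* For fixed $k$ and $\varepsilon$, we give a polynomial-time algorithm for connected $k$-means on thick grids. Its cost exceeds $(1+\varepsilon)\mathrm{OPT}$ by at most $(k/\varepsilon)^{O(1)}$ times the price of connectivity plus the roughness (Theorem 2.5). It needs no additional clusters, outliers or overlap.

*(ii)* The same holds for subspaces of any fixed dimension, with an additional error of $\varepsilon$ times the total variance.

*(iii)* The main tool is an uncrossing lemma (Lemma 3.4). It replaces overlapping connected sets by disjoint closed curves of congestion $O(k^2)$, while a hierarchy on the clusters restricts where each curve may go.

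*(iv)* We prove that thickness and the roughness and variance terms are all needed (Theorem 2.4). In particular, the hardness factor of [14] holds without holes, with three clusters, and in dimension one.

### 1.2 Application

For gridded fields such as sea level anomalies, the roughness consists of the differences between neighboring cells and the variation along each coastline. For a fixed Lipschitz field on a fixed rectilinear domain, sampled at $n$ points, these parts are $O(1)$ and $O(\sqrt n)$. A grid is thick if its land mask is given at a sufficiently coarser resolution than its data.

Our result is theoretical. The constants are large, the ocean mask used in [14] is not thick, and we report no experiments.

### 1.3 Related Work

*Disjoint clusters:* Connected $k$-median and $k$-means with centers among the input points are solvable on graphs of bounded treewidth [9, 10]. We know of no published guarantee independent of $n$ for these objectives on grids. Extending a partial two-coloring to a connected one is NP-hard on planar graphs [13] and on complete grids [7]. Our reductions start from the idea of [7].

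*Overlapping clusters:* Eube et al. [9] and Chatterjee et al. [5] approximate connected $k$-median when clusters may share vertices. We use the linear program and rounding of [9], together with the planar Steiner tree algorithm of [6].

*Non-crossing networks:* Connecting $k$ color classes in the plane by disjoint trees or tours can be approximated within $k+\varepsilon$ [1, 2]. The idea of routing several colors along parallel copies of a curve comes from this area; see also [4]. Van Goethem et al. [12] study when two overlapping colors on a grid of cells can be drawn as disjoint connected polygons. In our setting each cluster has its own cost at each location, and these costs can differ by unbounded factors. A cluster therefore cannot simply follow the others.

## 2 Problem Definition, Hardness and Algorithmic Overview

A *grid with holes* is a finite connected induced subgraph $G=(V,E)$ of the four-neighbor lattice $\mathbb Z^2$. We call its $n$ vertices *pixels*. Each pixel $v$ carries a point $x_v\in\mathbb Q^m$.

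**Definition 2.1 (Connected $m'$-subspace $k$-clustering [14]).** A *feasible clustering* is a partition of $V$ into $k$ nonempty connected sets $C_1,\dots,C_k$. Its cost is $\sum_i\sum_{v\in C_i}d(x_v,S_i)^2$, where $S_i$ is the best-fit $m'$-dimensional affine subspace of $C_i$. The minimum cost is $\mathrm{OPT}$.

Let $\mathrm{OPT}_0$ be the optimum without the connectivity constraint. The *price of connectivity* is $\Pi=\mathrm{OPT}-\mathrm{OPT}_0$, so $0\le\Pi\le\mathrm{OPT}$. For $C\subseteq V$ with mean $\mu_C$, put $\operatorname{var}(C)=\sum_{v\in C}\|x_v-\mu_C\|^2$. We write $\mu=\mu_V$ and $\mathrm{Var}=\operatorname{var}(V)$.

**Definition 2.2 (Roughness).** The *roughness* is $R=\sum_f\operatorname{var}(V(f))$. The sum runs over all faces $f$ of $G$ (unit squares, holes and the outer face), and $V(f)$ is the set of vertices on $f$.

**Definition 2.3 (Thick grid).** The grid $G$ is *$L$-thick* if the rows and the columns of $\mathbb Z^2$ can each be divided into intervals of length at least $L$ such that $V$ is a union of the resulting rectangles.

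Every complete rectangular grid with both sides at least $L$ is $L$-thick.

### 2.1 Hardness

The next theorem identifies three separate sources of hardness. It is proved in Appendix A.

**Theorem 2.4.** *Let $0<\varepsilon<1/2$. Unless P = NP, no polynomial-time algorithm always returns a feasible clustering of cost at most*

*(a) $n^{1/2-\varepsilon}\,\mathrm{OPT}+n^{-\varepsilon}R$, on complete square grids with $k=3$, $m'=0$, $m=1$;*

*(b) $n^{1/2-\varepsilon}(\mathrm{OPT}+R)$, on grids with holes with $k=2$, $m'=0$, $m=1$;*

*(c) $\alpha(n)\,\mathrm{OPT}+n^{1/2-\varepsilon}R$ for any function $\alpha$, on complete square grids with $k=3$, $m'=2$, $m=3$.*

### 2.2 Establishing Connectivity

Put $\sigma=0$ if $m'=0$, and $\sigma=1$ otherwise.

**Theorem 2.5.** *Fix $k\ge2$, $m'\ge0$ and $0<\varepsilon\le1$. There are $L=O(k^4/\varepsilon)$, $K=O(k^{14}/\varepsilon^4)$ and a polynomial-time algorithm that, on every $L$-thick grid, returns a feasible clustering of cost at most*
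$$(1+\varepsilon)\,\mathrm{OPT}+K(\Pi+R)+\sigma\varepsilon\,\mathrm{Var}.$$

For connected $k$-means on thick grids, $\varepsilon=1$ gives cost $k^{O(1)}(\mathrm{OPT}+R)$. Parts (a), (b) and (c) of Theorem 2.4 show, respectively, that the term $R$, the thickness assumption and the term $\mathrm{Var}$ cannot be removed.

### 2.3 Algorithmic Framework

We first fix the subspaces and cover a coarsened grid by $k$ connected sets that may overlap. We enlarge these sets until the boundary of every face lies in one of them; the roughness pays for this. We then uncross the sets, using a hierarchy to decide which cluster may make a detour along which overlap. Thickness provides the room to draw all detours in a small fraction of each block. Finally, we enumerate the subspaces.

## 3 An Algorithm for Connected Subspace Clustering

### 3.1 Basic Algorithm

Let affine $m'$-dimensional subspaces $S_1,\dots,S_k$ be given. Write $d_i(y)=d(y,S_i)^2$ and $d_*=\min_i d_i$. Define
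$$\Phi=\sum_v d_*(x_v),\qquad X=\min_{C_1,\dots,C_k\text{ feasible}}\ \sum_i\sum_{v\in C_i}\bigl(d_i(x_v)-d_*(x_v)\bigr).$$
Thus $\Phi$ is the cost of the nearest-subspace assignment, and $X$ is the cost of the cheapest repair.

**Proposition 3.1.** *Let $0<\varepsilon\le1$, $\delta=\varepsilon/14$ and $L=\lceil128k^4/\delta\rceil$. On an $L$-thick grid, Algorithm 1 returns a feasible clustering of cost at most*
$$(1+\varepsilon)\Phi+O(kL^2)\,X+O(k^2L^3/\delta)\,R+\sigma\varepsilon\,\mathrm{Var}.$$
*Its running time is $n^k$ times a polynomial in the input size.*

Cut the plane along all lines that contain a piece of the boundary of the domain. Subdivide further, so that $V$ is a union of *blocks* with sides between $L$ and $2L$. The *block graph* $Q$ joins two blocks if they share a side. It is again a grid with holes.

> **Algorithm 1 (Connectivity repair).** For every $k$-tuple of seed blocks:
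>
> 1. Compute overlapping connected sets of blocks (Section 3.2).
> 2. Replace them by disjoint closed curves (Section 3.3), using the hierarchy of Section 3.5.
> 3. Route the curves through the pixels (Section 3.4).
>
> Keep the cheapest result. While it has fewer than $k$ clusters, split off a leaf of a spanning tree of a cluster with at least two pixels.

The last step preserves connectivity and does not increase the best-fit cost.

Let $y_B$ be the mean of block $B$, and let $\omega_B$ be $4L$ times the sum of $\|x_u-x_v\|^2$ over the edges inside $B$. Two pixels of $B$ are joined by a path with fewer than $4L$ edges. Charging each edge to one of its faces gives $\sum_{uv\in E}\|x_u-x_v\|^2\le8R$. By Cauchy–Schwarz and convexity,
$$\|x_v-y_B\|^2\le\omega_B\quad(v\in B),\qquad\sum_B\omega_B\le32LR.\tag{1}$$
If there is only one block, every clustering costs at most $\mathrm{Var}=O(L^3R)$. We therefore assume that $Q$ has an edge.

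The graph $Q$ arises from $G$ by contracting blocks and deleting loops and parallel edges. This destroys only unit squares that meet at most two blocks. Hence each face $F$ of $Q$ comes from its own face of $G$, which has a pixel in every block on $F$. Let $\mu_F$ be the mean of that face of $G$. A block lies on at most four faces, so (1) gives
$$\sum_F\sum_{B\in V(F)}\|y_B-\mu_F\|^2\le8\sum_B\omega_B+2R=O(LR).\tag{2}$$

Every $g\in\{d_1,\dots,d_k,d_*\}$ is the square of a 1-Lipschitz function. Therefore
$$g(y)\le(1+\delta)g(x)+(2/\delta)\|x-y\|^2.\tag{3}$$
For $j=0,1,2$, define the *excess*
$$e_i^{(j)}(y)=\max\{0,\ d_i(y)-(1+\delta)^{2j}d_*(y)\}.$$
Apply (3) to $d_i$, and then to $d_*$ with $x$ and $y$ exchanged. For $j=0,1$ this yields
$$e_i^{(j+1)}(y)\le2e_i^{(j)}(x)+O(1/\delta)\|x-y\|^2.\tag{4}$$

### 3.2 Initial Clustering

A *face cover* consists of connected sets $U_1,\dots,U_k\subseteq V(Q)$ and, for every face $F$ of $Q$, an index $i(F)$ with $V(F)\subseteq U_{i(F)}$. We compute one using the following result.

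**Theorem 3.2 (Demaine, Hajiaghayi and Klein [6]).** *Given a connected planar graph, vertex weights $w\ge0$ and terminals $T$, one can find in polynomial time a connected set containing $T$ of weight $O(\sum_v w_vz_v)$. Here $z\ge0$ is any vector with $z_t\ge1$ for $t\in T$ and $z(N)\ge1$ for every vertex set $N$ that separates two terminals.*

**Lemma 3.3.** *For some tuple of seeds, one can compute in polynomial time a face cover with*
$$\Psi:=\sum_i\sum_{B\in U_i}e_i^{(2)}(y_B)=O(kX+k^2LR/\delta).$$

*Proof.* Let $C_1,\dots,C_k$ attain $X$, and let the seed $s_i$ be a block that meets $C_i$. Put $w_i(B)=e_i^{(1)}(y_B)$. As in [9], minimize $\sum_{i,B}w_i(B)z^i_B$ over $z\ge0$ subject to
$$z^i_{s_i}=1,\qquad\sum_iz^i_B\ge1,\qquad z^i(N)\ge z^i_B\quad\text{if $N$ meets every path from $B$ to $s_i$}.$$
Minimum vertex cuts separate these constraints in polynomial time.

The blocks that meet $C_i$ form a connected set, and these $k$ sets give a feasible solution. For each block $B$ meeting $C_i$, apply (4) to one pixel of $B\cap C_i$. By (1), the solution has value at most $2X+O(kLR/\delta)$.

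Given an optimal $z$, let $T_i=\{B:z^i_B\ge1/k\}$. These sets cover $V(Q)$. A set that separates two members of $T_i$ meets all paths from one of them to $s_i$. Hence $kz^i$ satisfies the conditions of Theorem 3.2, and we obtain connected sets $U_i\supseteq T_i$ of total weight $O(kX+k^2LR/\delta)$.

For each block $B$, fix $j(B)$ with $B\in U_{j(B)}$. For each face $F$, choose $B_0\in V(F)$ minimizing
$$a_F(B)=w_{j(B)}(B)+\|y_B-\mu_F\|^2/\delta.$$
Set $i(F)=j(B_0)$ and add $V(F)$ to $U_{i(F)}$. This set stays connected, because the boundary of $F$ is connected and contains $B_0$. For $B\in V(F)$, inequality (4) gives
$$e^{(2)}_{i(F)}(y_B)=O\bigl(a_F(B_0)+a_F(B)\bigr)=O(a_F(B)).$$
Sum over all faces and use (2). For the original members of $U_i$, use $e_i^{(2)}\le e_i^{(1)}$. ∎

### 3.3 Uncrossing the Clusters

Draw $Q$ in the integer lattice with straight edges. The *tile* of a vertex is the open unit square centered at it. The *gate* of an edge is the open side shared by the tiles of its ends. All curves are polygonal and meet gates transversally. Distances in this subsection are in $\ell_\infty$.

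A *hierarchy* is a rooted binary tree with leaves $1,\dots,k$, in which every inner node has two children. We identify a node with its set $A$ of leaves and put $U_A=\bigcup_{i\in A}U_i$. Index $i$ is *admissible* at a vertex $q$ if $q\in U_i$, or if $q\in U_{A'}\cap U_{A''}$ for the children $A',A''$ of some node containing $i$.

**Lemma 3.4 (Uncrossing).** *Given a face cover and a hierarchy, one can construct in polynomial time pairwise disjoint simple closed curves $\gamma_i$, at most one for each $i$, such that:*

1. *The curves lie in the tiles and gates. Each curve crosses a gate, and each gate is crossed at most $4k^2$ times in total.*
2. *The curve $\gamma_i$ enters the tile of $q$ only if $i$ is admissible at $q$.*
3. *The tile of every vertex $q$ is entered by some $\gamma_i$ with $q\in U_i$.*

*Proof.* We process the hierarchy from the root down. A group of clusters travels along common curves, which are doubled when the group splits.

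*Walls.* Let $\hat U_i$ be the union of the drawing of $Q[U_i]$ and the faces $F$ with $i(F)=i$. These sets are closed and cover the plane. Put $\hat U_A=\bigcup_{i\in A}\hat U_i$.

We define subgraphs $W_A\subseteq W'_A$ of $Q$. At the root, $W_A$ is empty. For an inner node with children $A',A''$, put
$$W'_A=W_{A'}=W_{A''}=W_A\cup(\hat U_{A'}\cap\hat U_{A''}).$$
For a leaf $i$, put $W'_i=W_i\cup Q[U_i]$. Index $i$ is admissible at all vertices of $W'_i$. Moreover, $W'_A\setminus W_A\subseteq\hat U_A$ for every node, and
$$\hat U_A\setminus W_A\ \text{ is a union of faces of }W_A.\tag{5}$$
This is clear at the root. If it holds for an inner node $A$, then $\hat U_A\setminus W'_A$ is a union of faces of $W'_A$. Each such face is connected and is partitioned by the closed sets $\hat U_{A'}$ and $\hat U_{A''}$. It therefore lies in exactly one of them, which proves (5) for the children.

*Contours.* For a subgraph $W$ and $0<r\le1/4$, the points at distance exactly $r$ from $W$ form disjoint simple closed curves, its *$r$-contours*. Each lies in one face of $W$ and follows one component of $W$. Together they cross each gate at most twice, and they enter only tiles of vertices of $W$. For every vertex $q$ of $W$, the four *corner points* $q+(\pm r,\pm r)$ lie on contours, and every contour contains such a point.

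For a node $A$ of depth $h\le k-1$, put $r_A=(h+1)/(4k)$. Its *territory* consists of the points of $\hat U_A$ at distance at least $r_A$ from $W_A$. By (5), the territory is bounded by those $r_A$-contours of $W_A$ that lie in $\hat U_A$. We call them *$A$-contours*. The territories of the children of $A$ are disjoint and contained in that of $A$.

*Splicing.* Suppose an arc joins two disjoint simple closed curves and otherwise avoids them. To *splice* the curves, remove a short piece of each at the ends of the arc and insert two parallel copies of the arc. This gives one simple closed curve. If the arc lies in a tile, no gate crossing is added.

*Invariant.* A node is *active* if it is unprocessed and is the root or has a processed parent. Every active node $A$ holds a family of simple closed curves with the following properties.

- **(I1)** Every $A$-contour has a *door*: an arc within one tile from one of its corner points to a curve of $A$. Every curve of $A$ has a door. Contours that follow the same component of $W_A$ have doors to the same curve.
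- **(I2)** All curves, including finished ones, all doors and all active territories are pairwise disjoint, except at the ends of doors.
- **(I3)** The curves of $A$ lie in the gates and in the tiles of vertices of $W_A$. Together they cross each gate at most $4\operatorname{depth}(A)$ times.

Initially the root is active and has no curves. To process $A$, write $r=r_A$, and call the vertices and edges of $W'_A$ outside $W_A$ *new*. All parallel copies below are drawn close enough to the originals to preserve (I2).

*Step 1: joining.* Add to the curves of $A$ all $r$-contours of $W'_A$ that lie in $\hat U_A$. They lie in the territory of $A$, so they avoid all existing curves. We use two kinds of connectors between these curves.

- Every old door is a connector. Its corner point lies on an added contour.
- Every new edge gets a perpendicular crossbar of length $2r$, centered on the edge at distance $0.4$ from one end. By (5), the contours on both sides of the edge lie in $\hat U_A$, so both were added. The crossbar lies in the territory of $A$ and outside those of its children.

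Call two curves *linked* if a sequence of connectors leads from one to the other. We claim that added contours following the same component of $W'_A$ are linked. Call a corner point *live* if it lies in $\hat U_A$, and identify it with the added contour through it.

First, the four corner points flanking a new edge are live, and they are linked by its crossbar. Second, consider two consecutive corner points on an old $A$-contour. Either they are still consecutive on an added contour, or they flank a new edge. So all corner points of that $A$-contour are linked, and by (I1) all live corner points of a component of $W_A$ are linked. Third, the four corner points of a new vertex are live by (5), and they are linked by the same argument about consecutive points. A component of $W'_A$ consists of components of $W_A$ and new vertices, joined by new edges. This proves the claim.

Splice along a spanning forest of the connectors and discard the other connectors. The added contours of each component of $W'_A$ now belong to a single curve. Every curve of $A$ has absorbed at least one added contour. The number of crossings per gate has grown by at most two.

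*Step 2: splitting.* Suppose $A$ has children, and put $r'=r+1/(4k)$. Each $r'$-contour $\beta$ of $W'_A$ in $\hat U_A$ is an $A'$-contour or an $A''$-contour. An empty strip separates it from the corresponding added $r$-contour. Draw a door across this strip, within one tile, from a corner point of $\beta$ to the spliced curve.

Replace every curve of $A$ by two parallel copies, one for each child. The door of $\beta$ meets one copy first. If this copy belongs to the same child as $\beta$, end the door there.

Otherwise, cut that copy at the door. Reconnect its loose ends by a path that runs along one side of the door, around $\beta$ within the strip, and back along the other side. The copy is again a simple closed curve, and the door can be extended through the gap to the other copy. These detours add at most two crossings per gate.

Delete copies without a door. Then (I1)–(I3) hold for both children.

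*Leaves.* For a leaf $i$ we perform only Step 1. The added contours avoid $Q[U_i]$, so they are exactly the contours along the boundaries of the faces with $i(F)=i$. They all follow the component of $W'_i$ that contains the connected graph $Q[U_i]$. Hence Step 1 leaves a single curve $\gamma_i$, or no curve if there is no such face.

This curve crosses each gate at most $4(k-1)+2$ times and enters only tiles of vertices of $W'_i$. If $i(F)=i$, it enters the tile of every vertex of $F$ and crosses the gate of every edge of $F$. Every vertex lies on a face and every face has an edge, so properties 1–3 follow. There are $2k-1$ nodes, and each adds polynomially many segments to the curves of its children. ∎

### 3.4 Routing the Curves

For each block $B$, choose an *owner* $i$ such that $B\in U_i$ and $\gamma_i$ enters its tile.

**Lemma 3.5.** *If $L\ge24k^2$, one can compute a partition of $V$ into connected or empty sets $C_1,\dots,C_k$ such that $C_i$ meets only blocks at which $i$ is admissible. In each block $B$, at most $32k^2|B|/L$ pixels do not belong to the owner.*

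*Proof.* Let $t=4k^2$. Represent the crossings of each gate, in their order, by *ports* at positions among $2t+2,\dots,3t+1$ on the corresponding sides of the two blocks. The two ports of a crossing are adjacent pixels.

In the tile of a block $B$, the curves form at most $2t$ disjoint arcs. Choose an arc $\alpha$ of the owner and a point $o$ immediately beside it. The *shadow* of an arc is the part of the tile boundary that it separates from $o$. Shadows are nested or disjoint, and the shadow of $\alpha$ is maximal.

Give $\alpha$ height $2t+1$. The height of any other arc is the number of shadows contained in its shadow, including its own. It is at most $2t$.

Number the concentric pixel rings of $B$ from the outside, starting at 1. Route an arc of height $h$ from its two ports straight to ring $h$, and along that ring over its shadow. Since $L\ge6t$, the straight parts avoid the corners of these rings. Arcs with disjoint shadows use disjoint sectors. For nested shadows, the inner route lies between the straight parts of the outer route and stops at an earlier ring. The routes are therefore disjoint.

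Give the route of each arc of $\gamma_i$ to $C_i$. These routes join up at the ports to form a connected set. Give ring $2t+1$ and its interior to the owner. Attach the remaining pixels, one at a time, to an assigned neighbor in the same block. In an $a\times b$ block, the first $2t$ rings contain at most $4t(a+b)\le8t|B|/L$ pixels. ∎

### 3.5 Bounding the Cost

*Proof of Proposition 3.1.* Take the face cover of Lemma 3.3, and put $M_B=\max\{d_j(y_B):B\in U_j\}$. We choose the hierarchy so that every index $i$ admissible at $B$ satisfies
$$d_i(y_B)\le4k^2\bigl(M_B+2\sigma\|y_B-\mu\|^2\bigr).\tag{6}$$
This is immediate if $B\in U_i$, so we consider admissibility through a node $A$.

If $m'=0$, the subspaces are points $c_i$. Split each node $A$ by deleting a longest edge, of length $\lambda$, from a minimum spanning tree of its centers. Centers in different children are at distance at least $\lambda$, and the centers of $A$ have diameter at most $(k-1)\lambda$. If $B\in U_{A'}\cap U_{A''}$, then $\lambda\le2\sqrt{M_B}$. Thus $\|y_B-c_i\|\le(2k-1)\sqrt{M_B}$ for all $i\in A$, which gives (6).

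If $m'\ge1$, number the subspaces by increasing distance from $\mu$. Split $\{1,\dots,j\}$ into $\{1,\dots,j-1\}$ and $\{j\}$. If $i$ is admissible through this node, then $i\le j$ and $B\in U_j$. Hence
$$d(y_B,S_i)\le\|y_B-\mu\|+d(\mu,S_j)\le2\|y_B-\mu\|+\sqrt{M_B},$$
which again gives (6).

The owner $i$ of $B$ has $d_i(y_B)\le M_B$. By Lemma 3.5 and the choice of $L$, the other clusters occupy at most a fraction $\delta/(4k^2)$ of $B$. If every point in $B$ were equal to $y_B$, the block would therefore cost at most
$$|B|\bigl((1+\delta)M_B+2\sigma\delta\|y_B-\mu\|^2\bigr).$$
By the definition of the excess,
$$M_B\le(1+\delta)^4d_*(y_B)+\sum_{j:\,B\in U_j}e_j^{(2)}(y_B).$$
Apply (3) once to return to the actual points and once to compare $d_*(y_B)$ with $d_*(x_v)$. We have $|B|\le4L^2$ and $\sum_B|B|\,\|y_B-\mu\|^2\le\mathrm{Var}$. So the total cost is at most
$$(1+\delta)^7\Phi+4\sigma\delta\,\mathrm{Var}+O(L^2)\Bigl(\Psi+\frac1\delta\sum_B\omega_B\Bigr).$$
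The proposition follows from (1), Lemma 3.3 and $(1+\delta)^7\le1+\varepsilon$. ∎

### 3.6 Choosing the Subspaces

We use the sampling argument of Inaba et al. [15] and a standard projection onto principal components.

**Lemma 3.6.** *For fixed $m'$ and $\eta>0$, one can compute in polynomial time a list of affine $m'$-dimensional subspaces with the following property. For every nonempty $C\subseteq V$, some member exceeds the best-fit cost of $C$ by at most $\eta\operatorname{var}(C)$ if $m'=0$, and by at most $\eta\,\mathrm{Var}$ in general.*

*Proof.* The mean $c$ of $s$ independent uniform samples from $C$ satisfies $\mathbb E\,|C|\,\|c-\mu_C\|^2=\operatorname{var}(C)/s$. We list the means of all $s$-tuples of input points, for $s=\lceil3/\eta\rceil$. Translating a subspace through $\mu_C$ so that it passes through $c$ adds at most $|C|\,\|c-\mu_C\|^2$ to its cost. This settles $m'=0$.

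It remains to list directions. Let $\Sigma_C$ be the scatter matrix of $C$, so $\Sigma_C\preceq\Sigma_V$. A subspace through $\mu_C$ with direction space $Z$ costs $\operatorname{var}(C)-\operatorname{tr}(\Sigma_CP_Z)$, where $P_Z$ is the orthogonal projection. For $q\ge m'$, let $Y$ be spanned by the top $q$ eigenvectors of $\Sigma_V$, or let $Y=\mathbb R^m$ if $q\ge m$. Every unit vector $w$ satisfies
$$\|\Sigma_C^{1/2}w\|^2\le\mathrm{Var},\qquad\|\Sigma_C^{1/2}(w-P_Yw)\|^2\le\mathrm{Var}/q.$$
Choose an $m'$-dimensional space $Z'$ with $P_YZ\subseteq Z'\subseteq Y$. Then $P_YP_ZP_Y\preceq P_{Z'}$. Summing over an orthonormal basis of $Z$ gives
$$\operatorname{tr}(\Sigma_CP_{Z'})\ge\operatorname{tr}(\Sigma_CP_Z)-2m'\,\mathrm{Var}/\sqrt q.$$
Take $q=\lceil(6m'/\eta)^2\rceil$. List an $\eta/4$-net, in the operator norm of the projections, of the $m'$-dimensional subspaces of $Y$. It has constant size. Combine each of its members with each listed mean. The three errors sum to at most $\frac{11}{12}\eta\,\mathrm{Var}$, so the eigenvectors are needed only to polynomial precision. ∎

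*Proof of Theorem 2.5.* Use Proposition 3.1 with $\varepsilon/2$, and let $K$ bound its coefficients of $X$ and $R$. Run Algorithm 1 on every $k$-tuple from the list of Lemma 3.6, with $\eta=\varepsilon/(2k(K+2))$, and return the cheapest result.

Put $\xi=k\eta(\mathrm{OPT}+\sigma\mathrm{Var})$. Applying the lemma to the optimal clusters gives a tuple with $\Phi+X\le\mathrm{OPT}+\xi$. Since $\Phi\ge\mathrm{OPT}_0$, we have $X\le\Pi+\xi$. The cost for this tuple is at most
$$(1+\varepsilon/2)\mathrm{OPT}+K(\Pi+R)+(K+2)\xi+\sigma\varepsilon\,\mathrm{Var}/2,$$
which is the stated bound. ∎

## 4 Conclusion

On thick grids, and for fixed $k$, connected $k$-means can be approximated within a factor that depends only on $k$, up to the roughness of the data. When the roughness and the price of connectivity are small, the result is nearly optimal. For higher-dimensional subspaces we lose an additional small fraction of the total variance. The hardness results show that none of these qualifications can simply be omitted.

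Theorem 2.5 is not an approximation scheme, because $\Pi$ is multiplied by $K$. We have not determined the best coefficient of $\Pi$. We also leave open whether the roughness term is needed for two clusters on complete grids, and whether a bounded number of holes can replace thickness.

## A Proofs for Hardness

All three reductions start from the following problem.

**Problem A.1 (Two trees).** The input is a connected planar graph $H$ of maximum degree three and two disjoint sets $T_1,T_2$ of leaves, called terminals, each of size at least two. Decide whether there are edge-disjoint connected subgraphs containing $T_1$ and $T_2$, respectively.

Minimal such subgraphs are trees whose leaves are their own terminals. A common vertex would have degree at least four, so the trees are vertex-disjoint, and they extend greedily to a partition. Thus the answer is yes exactly if $V(H)$ has a partition into connected sets containing $T_1$ and $T_2$.

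**Lemma A.2.** *Problem A.1 is NP-hard.*

*Proof.* To *break* a vertex means to replace it by one leaf for each incident edge end. It is NP-hard to decide whether a planar 4-regular multigraph $M$ can be turned into a tree by breaking vertices [8]. We may assume that $M$ is connected, and we fix an embedding.

Following the idea of [7], put a red node on each edge, a blue node in each face and a free node at each vertex. Join each free node to its four incident edges and its four incident face corners, which alternate around it. Color a free node blue if its vertex is broken, and red otherwise.

The red components correspond to the components of the broken graph, and the blue components to its faces. Hence both colors are connected exactly if the broken graph is a tree.

Next replace each free node by a planar tree with six free nodes. Four of them take two consecutive outgoing edges each. They are joined in pairs to the other two, which are adjacent.

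If both colors are connected, this tree is monochromatic. Suppose instead that it has an edge $uv$ with $u$ red and $v$ blue. This edge splits the eight outgoing edges into two cyclic intervals of even length. One end of the interval of $u$ leads to a blue node, and the next outgoing edge leads to a red node. The face between these two edges contains, in order, a blue node, $u$, $v$ and a red node. By the Jordan curve theorem, two disjoint connected sets cannot alternate in this way.

Finally, replace each precolored node of degree $d$ by a path of $d$ free nodes, which take its edges in order. Subdivide these $d$ edges, and attach a terminal leaf of the old color to each subdivision node. If both colors are connected, each subdivision node has the color of its leaf, and then so does the whole path. The resulting graph is an equivalent instance of Problem A.1. ∎

Subdividing edges does not change the answer. Planar graphs of maximum degree three have planar orthogonal grid drawings of polynomial size, computable in polynomial time [3]. We may therefore assume that $H$ is a subgraph of the grid on $\{1,\dots,s\}^2$.

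Scale $H$ by a factor $N$, where $N$ is the square of a multiple of 40, and place it in the complete grid on $\{0,\dots,(s+1)N\}^2$. This grid has $\Theta(s^2N^2)$ pixels. We take $N$ to be a sufficiently large polynomial in $s$, of degree $O(1/\varepsilon)$.

### A.1 Rough data on complete grids

*Proof of Theorem 2.4(a).* The *blob* of a terminal is the square of $\ell_\infty$-radius $N/4$ around it. Give the blobs of $T_1$ the value $1$, the blobs of $T_2$ the value $-1$, and all other pixels on scaled edges the value $0$. The remaining pixels form the *background* and have value $\sqrt N$. Only $O(s^2N)$ unit squares are nonconstant, and the outer face is constant. Thus $R=O(s^2N^2)$.

Suppose the answer is yes. Take spanning trees of the two parts of $V(H)$. Let $C_3$ consist of the background and the midpoint of every edge outside these trees. Give every other pixel to the part of the nearest scaled vertex of $H$.

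The sets $C_1$ and $C_2$ are connected. The background within each face of $H$ is connected, and the chosen midpoints join all faces because the uncut edges form a forest. So $C_3$ is connected as well. The centers $1,-1,\sqrt N$ give $\mathrm{OPT}=O(s^2N)$.

Conversely, suppose a feasible clustering costs less than $N^2/16$. Every blob, and the background, has more than $N^2/4$ pixels. Hence, after renumbering, the centers of $C_1,C_2,C_3$ lie within $1/2$ of $1,-1,\sqrt N$, and every blob of $T_i$ meets $C_i$. A background pixel in $C_1\cup C_2$ costs at least $N/2$, so there are fewer than $N/8$ of them.

Between any two consecutive multiples of $N$, choose a row and a column that avoid these pixels and all blobs. The chosen lines cut the grid into boxes, each containing at most one scaled vertex. The set $C_1\cup C_2$ can meet these lines only in the single pixel where an edge of $H$ crosses them. Give each edge to the cluster containing this pixel. Since $C_i$ is connected, its edges connect $T_i$, for $i=1,2$. The answer is therefore yes.

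On a yes-instance, the guarantee in (a) gives cost $O(s^3N^{2-2\varepsilon})<N^2/16$. It would thus decide Problem A.1. ∎

### A.2 Narrow passages

*Proof of Theorem 2.4(b).* Delete the background from the previous instance and set $k=2$. All remaining unit squares lie in blobs and are constant. The other faces have $O(s^2N)$ incident pixels in total, with values in $[-1,1]$. Hence $R=O(s^2N)$.

On a yes-instance, assign the edge midpoints to either adjacent cluster to obtain $\mathrm{OPT}=O(s^2N)$. On a no-instance, the argument above gives $\mathrm{OPT}\ge N^2/16$. The guarantee in (b) again yields cost $O(s^3N^{2-2\varepsilon})$ on yes-instances, and so separates the two cases. ∎

### A.3 Intersecting subspaces

*Proof of Theorem 2.4(c).* Put $\tau=N/10$. Distances between pixels are in $\ell_\infty$, and blobs now have radius $\tau$. Use coordinates along and across each scaled edge, in units of $\tau$. The *zigzag* of the edge is the path
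$$(0,0),\ (3,0),\ (3,2),\ (5,2),\ (5,-2),\ (7,-2),\ (7,0),\ (10,0).$$
The straight edge and its zigzag cross in the *central square* $[4,6]\times[-1,1]$.

Let $D_1$ consist of the straight drawing of $H-T_2$ and the blobs of $T_1$. Let $D_2$ consist of the zigzag drawing of $H-T_1$ and the blobs of $T_2$.

Define $x_v=(f_1,f_2,f_3)$ as follows. Start with $f_i=\min\{\tau,\operatorname{dist}(v,D_i)\}$ for $i=1,2$, and $f_3=0$. At offset $(a,b)$ from the center of a blob of $T_i$, set $f_3=\tau-\max\{|a|,|b|\}$ and add $\min\{f_3,|b|\}$ to $f_{3-i}$.

The data lie in $[0,2\tau]^3$, change by $O(1)$ along every edge, and are constant on the outer face. Hence $R=O(n)$.

Suppose the answer is yes, and take minimal vertex-disjoint trees. For $i=1,2$, let $C_i$ be the drawing of the $i$-th tree in $D_i$, together with its blobs. These are disjoint trees with squares attached at their leaves, drawn on the lattice $\tau\mathbb Z^2$ away from the border. Their complement $C_3$ is therefore connected. Since $f_i=0$ on $C_i$ for all three indices, $\mathrm{OPT}=0$.

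Conversely, suppose a feasible clustering costs less than $c\tau^3$, for a sufficiently small absolute constant $c>0$. We first locate its three planes.

Each coordinate plane $\{f_i=0\}$ contains a lattice square of data points with side $\tau/4$. For $i=1,2$, use the offsets $\tau/4\le a\le\tau/2$ and $0\le b\le\tau/4$ in a blob of $T_i$. For $i=3$, use the offsets $0\le a,b\le\tau/4$ from the midpoint of an edge not incident to a terminal.

At most $\tau^{5/3}$ points are farther than $\tau^{2/3}$ from their assigned plane. So one of the three planes passes within $\tau^{2/3}$ of $\Omega(\tau^2)$ points of the $i$-th square. Three of these points span a triangle of area $\Omega(\tau^2)$. The signed distance to that plane is affine with unit gradient, and its gradient along $\{f_i=0\}$ is thus $O(\tau^{-1/3})$. Consequently, the distance to the plane is $f_i\pm O(\tau^{2/3})$ throughout $[0,2\tau]^3$. Different indices $i$ require different planes, and we number the clusters accordingly.

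Every blob of $T_i$ meets $C_i$, since otherwise its central part alone costs $\Omega(\tau^4)$. For $i=1,2$, suppose $C_i$ contains a pixel at distance at least $\tau/4$ from $D_i$. By connectivity it contains $\Omega(\tau)$ pixels with $f_i\ge\tau/8$. These cost $\Omega(\tau^3)$, contrary to the choice of $c$. So $C_i$ stays within $\tau/4$ of $D_i$.

Removing the central squares cuts this neighborhood of $D_i$ into mutually nonadjacent pieces, one for each vertex drawn in $D_i$. Give an edge to $C_1$ if $C_1$ crosses its central square along the edge, and to $C_2$ if $C_2$ crosses the square in the perpendicular direction. The edges given to $C_i$ connect $T_i$. No edge is given to both, because two such crossings share a pixel. The answer is therefore yes.

On a yes-instance, the guarantee in (c) gives cost $O(s^3N^{3-2\varepsilon})<c\tau^3$. It would thus decide Problem A.1. ∎
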